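# Pseudo-maximum likelihood for a functional single index: the bandwidth is a ridge parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pseudo-maximum likelihood estimator of a functional single index, proposed but not analysed by Attaoui, Laksaci and Ould Saïd (2011). It is computed with Gaussian kernels, without trimming, sieve or penalty, over the whole unit sphere of a Hilbert space. We assume a sub-Gaussian covariate, smooth light-tailed densities, a well-separated index, and a nondegenerate information operator with eigenvalues $\sim Aj^{-\alpha}$, $\alpha>1$. The bandwidths have order $h=n^{-a}$ with $0<a<\max\{1/6,1/(2\alpha+2)\}$.

We show that the smoothing bias acts as a ridge penalty of order $h^4$, which produces a transition at $a^*=\alpha/(4\alpha+4)$. Below $a^*$ the estimator is consistent in norm, under a sign condition that holds when the response bandwidth is a small multiple of $h$. Above $a^*$ it is asymptotically orthogonal to the true index. At $a^*$ we compute the limiting angle. For $1/8<a\le a^*$, its smooth normalized linear functionals are $\sqrt n$-normal with the semiparametric efficient variance.

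**Key words:** Conditional density, functional single index, pseudo-likelihood, semiparametric efficiency, implicit regularization, semi-metric choice.

## 1 Introduction

In a single functional index model, a real response $Y$ depends on a curve $X$ through one projection $\langle\theta_0,X\rangle$. If $\theta_0$ is known, kernel estimates converge at finite-dimensional rates. The usefulness of the model, both for prediction and for choosing a semi-metric, therefore depends on estimating $\theta_0$.

For a vector covariate this problem is well understood. Härdle et al. (1993) showed that one bandwidth can serve for both the index and the regression function. Delecroix et al. (2003) proved that maximizing a likelihood built from a kernel conditional density estimate is efficient.

The functional model goes back to Ferraty et al. (2003). Aït-Saïdi et al. (2008) selected the index by cross-validation from a finite set. Chen et al. (2011) obtained polynomial prediction rates with truncated expansions. Balasubramanian et al. (2022) treated penalized least squares for Gaussian curves, and Chen et al. (2023) proved that sliced inverse regression has the minimax rate under linearity and coverage conditions. Attaoui et al. (2011) established uniform convergence of the kernel conditional density estimate under an entropy condition on the set of indices. They proposed the pseudo-maximum likelihood estimator and left its asymptotic optimality open. To our knowledge, no limit law or efficiency result has been obtained for it since.

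This paper answers that question under the assumptions of Section 3.2. The estimator needs no explicit regularization. An index that spends part of its unit norm on fitting noise has a smaller component along $\theta_0$. It therefore has a larger effective bandwidth and pays more smoothing bias. We prove that this cost is asymptotically a ridge penalty, and deduce:

- the exact bandwidth threshold for consistency in norm, within the range considered (Theorem 3.2);
- efficiency in a window of bandwidths that is nonempty for every $\alpha>1$ (Theorem 3.3);
- an approximation by an oracle ridge estimator, which yields the minimax rates of the functional linear model for a range of smoothness classes (Theorem 3.4).

No linearity or coverage condition is used. The main tool is a linearization of the pseudo-likelihood over a whole Hilbert ball, which needs no entropy, small ball or smoothness condition (Theorem 3.1).

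That smoothing can regularize is known in other settings. Bishop (1995) related input noise to Tikhonov penalties, and Jordan et al. (2021) found self-penalization in kernel feature selection. The multiscale argument of Lemma 3.1 is in the spirit of Ajtai et al. (1984).

Section 2 defines the estimator and Section 3 gives the results. Section 4 discusses their consequences. The technical proofs are in Section 5.

## 2 Model

Let $\mathcal F$ be a separable infinite-dimensional Hilbert space, and let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$. Except in Section 3.1, we assume that the conditional density of $Y$ given $X$ is
$$f(y\mid Z),\qquad Z=\langle\theta_0,X\rangle,\quad\|\theta_0\|=1,$$
with $f$ and $\theta_0$ unknown.

Let $\varphi$ be the standard normal density and fix $\beta>0$. With bandwidths $h$ and $\beta h$, put
$$\hat f(\theta,y,x)=\frac{\sum_j\varphi(\langle\theta,x-X_j\rangle/h)\,\varphi((y-Y_j)/\beta h)}{\beta h\sum_j\varphi(\langle\theta,x-X_j\rangle/h)},\qquad \hat L(\theta)=\frac1n\sum_{i=1}^n\log\hat f(\theta,Y_i,X_i).$$
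The estimator $\hat\theta$ is any measurable maximizer of $\hat L$ on $\{\|\theta\|=1\}$. Maximizers exist because the sphere projects onto the closed unit ball of $\mathrm{span}(X_1,\dots,X_n)$. Translating $X$ does not change $\hat L$, so we take $EX=0$.

We write $f(\theta,\cdot,x)$ for the conditional density of $Y$ given $\langle\theta,X\rangle=\langle\theta,x\rangle$, and $L(\theta)=E\log f(\theta,Y,X)$.

## 3 Main results

Below, $c$ and $C$ are positive constants and $\Lambda$ is a quantity of the form $C(\log n)^C$. All three may change from line to line. We write $P$ for the law of $(X,Y)$, $P_n$ for the empirical measure, and w.h.p. for "with probability tending to one".

### 3.1 Linearization over a Hilbert ball

Let $P_\theta$ and $P_{n,\theta}$ be the true and empirical laws of $(\langle\theta,X\rangle,Y)$. Let $k(z,y)=\varphi(z/h)\varphi(y/\beta h)/(\beta h^2)$, and let a bar denote the first marginal. The smoothed population criterion is
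$$L_h(\theta)=\int\log\frac{k*P_\theta}{\bar k*\bar P_\theta}\,dP_\theta .$$
Fix $p\ge2$, put $\zeta=\exp\{-(\log n)^p\}$, and define
$$\psi_\theta=\log\frac{k*P_\theta+\zeta}{\bar k*\bar P_\theta+\zeta}+k*\frac{P_\theta}{k*P_\theta+\zeta}-\bar k*\frac{\bar P_\theta}{\bar k*\bar P_\theta+\zeta}.$$

**Theorem 3.1** *Suppose that $E\exp(\|X\|^c+|Y|^c)<\infty$ for some $c>0$ and that $n^{-1/2}\le h\le1$. For each fixed $R$, w.h.p.,*
$$\sup_{\|\theta\|\le R}\big|\hat L(\theta)-L_h(\theta)-(P_{n,\theta}-P_\theta)\psi_\theta\big|\le\frac{\Lambda}{nh^2},\qquad\sup_{\|\theta\|\le R}|\hat L(\theta)-L_h(\theta)|\le\frac{\Lambda}{h\sqrt n}.$$

The proof, given in Section 5, rests on the following inequality. For $g\in C^1(\mathbb R^2)$ and a scale $t$, let
$$g^\sharp(\xi)=\sup_{|\xi'-\xi|\le t}\{|g(\xi')|+t|\nabla g(\xi')|\}.$$

**Lemma 3.1** *Under the same moment condition, let $t=t_n\in[n^{-1/2},1]$. W.h.p., simultaneously for all $\|\theta\|\le R$ and all $g$ with $g^\sharp\in L^2(P_\theta)$,*
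$$|(P_{n,\theta}-P_\theta)g|\le\frac{\Lambda}{t\sqrt n}\big\{(P_{n,\theta}+P_\theta)(g^\sharp)^2\big\}^{1/2}.$$

### 3.2 Consistency and its failure

Let $\Gamma$ be the covariance operator of $X$ and $|v|_\Gamma^2=\langle v,\Gamma v\rangle$. Put $\ell(z,y)=\log f(y\mid z)$, $\dot\ell=\partial_z\ell$, and
$$J=E\big[\dot\ell(Z,Y)^2\,(X-E[X|Z])\otimes(X-E[X|Z])\big].$$
We use the following assumptions.

**(H1)** $\Gamma$ is injective and of trace class. For some $c>0$, $E\exp(|Y|^c)<\infty$ and $E\exp(c\langle v,X\rangle^2/|v|_\Gamma^2)\le2$ for all $v\ne0$.

**(H2)** There is $e$ with $\langle\theta_0,e\rangle=1$ such that $Z$ has a conditional density $q(z\mid V)$ given $V=X-Ze$. The densities $q$ and $f$ are bounded and positive. The functions $\log q$ and $\ell$ are $C^\infty$ in $(z,y)$, and they and each of their derivatives are bounded by polynomials in $|z|,|y|,\|V\|$.

**(H3)** Let $\Pi$ be the orthogonal projection onto $T=e^\perp$, and let $I=\Pi J\Pi$, acting on $T$. Then $\langle v,Iv\rangle\ge c|v|_\Gamma^2$ on $T$, and the eigenvalues of $I$ are equivalent to $Aj^{-\alpha}$, with $A>0$ and $\alpha>1$.

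**(H4)** If $L(\theta_m)\to L(\theta_0)$, then $\mathrm{corr}(\langle\theta_m,X\rangle,Z)^2\to1$.

**(H5)** $h=\kappa n^{-a}$ with $\kappa>0$ and $0<a<\max\{1/6,1/(2\alpha+2)\}$.

**Comments on the assumptions.** The conditions on $f$ hold for $Y=g(Z)+\sigma(Z)\epsilon$ with independent normal $\epsilon$, when $g$ and $\sigma$ have polynomially bounded derivatives and $\inf\sigma>0$. Assumption (H4) is the usual separation condition for M-estimators.

Suppose that $f$ satisfies these conditions and depends on $z$. Then (H1)–(H4) hold for every Gaussian $X$ whose covariance $\Gamma_0$ is injective with eigenvalues $\sim cj^{-\alpha}$. Indeed, for $e\propto\Gamma_0\theta_0$ the variable $V$ is independent of $Z$, and $I=(E\dot\ell^2)\Pi\Gamma_0\Pi$. By data processing, $L$ is a nondecreasing function of the squared correlation, and it is below $L(\theta_0)$ when that is below one.

They also hold, after centering, if $X$ has a density $w$ with respect to such a Gaussian law, where $\log w$ and each of its derivatives along $e$ are bounded. These designs generally violate the linearity condition. To check the claim, note that $\langle v,Iv\rangle$, $L(\theta_0)-L(\theta)$ and $\mathrm{Var}(Z)(1-\mathrm{corr}^2)$ are infima of expectations of nonnegative functions, so they change by bounded factors. Moreover $\langle v_m,Iv_m\rangle\to E\dot\ell^2$ along sequences in $T$ that are normalized and weakly null for the $\Gamma_0$ inner product. The min–max principle then gives the eigenvalue asymptotics.

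Let $q(z)$ be the marginal density of $Z$, and define
$$\Delta_K=\frac12\Big(\frac{\partial_z^2(qf)}{qf}-\frac{q''}q\Big),\qquad\Delta_H=\frac{\partial_y^2f}{2f},\qquad B(t)=\frac12E\big(t\Delta_K+\beta^2\Delta_H\big)^2 .$$
We have $E\Delta_K^2>0$. Otherwise $q^2\partial_zf$ would not depend on $z$, and boundedness of $f$ and $q$ would force $\partial_zf=0$. Hence $B$ is strictly convex, and $B'(1)>0$ for small $\beta$. For homoscedastic normal errors $E\Delta_K\Delta_H\ge0$, so $B'(1)>0$ for all $\beta$. Finally, set
$$a^*=\frac{\alpha}{4(\alpha+1)},\qquad A_\alpha=\frac{\pi A^{1/\alpha}}{\alpha\sin(\pi/\alpha)}.$$

**Theorem 3.2** *Under (H1)–(H5), the squared correlation of $\langle\hat\theta,X\rangle$ and $Z$, for a new curve $X$, tends to one in probability. Moreover, in probability:*

*(i) If $a<a^*$, then $\langle\hat\theta,\theta_0\rangle^2\to1/t_0$, where $t_0$ minimizes $B$ on $[1,\infty)$. Thus $\hat\theta$ is consistent in norm, up to sign, if and only if $B'(1)\ge0$.*

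*(ii) If $a=a^*$, then $\langle\hat\theta,\theta_0\rangle^2\to1/t_*$, where $t_*$ is the unique $t>1$ with $B'(t)>0$ and*
$$t-1=\frac{A_\alpha}{\alpha}\,\{2\kappa^4B'(t)\}^{-1-1/\alpha}.$$

*(iii) If $a>a^*$, then $\langle\hat\theta,\theta_0\rangle\to0$.*

Cases (ii) and (iii) are compatible with (H5) exactly when $\alpha<2$.

For the proof, write unit vectors not orthogonal to $e$ as $\pm(\theta_0+v)/r$, with $v\in T$ and $r=\|\theta_0+v\|\ge1/\|e\|$. Let $\hat v,\hat r$ correspond to $\hat\theta$. Put
$$\varepsilon_*^2=n^{-\alpha/(\alpha+1)},\qquad\varepsilon^2=h^4+\varepsilon_*^2,\qquad\|v\|_*^2=\langle v,(I+\varepsilon^2)v\rangle,$$
and $d(\lambda)=\mathrm{tr}\,I(I+\lambda)^{-1}\sim A_\alpha\lambda^{-1/\alpha}$ as $\lambda\to0$. With $d=d(\varepsilon^2)$, (H3) and (H5) give
$$d/n\le C\varepsilon^2,\qquad\varepsilon\sqrt d\le n^{-c},\qquad 1/(h\sqrt n)\le\varepsilon n^{-c}\tag{1}$$
for large $n$. By (H3) and Hölder's inequality, $\langle v,Iv\rangle\asymp|v|_\Gamma^2$ on $T$. The efficient score and its quadratic criterion are
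$$S_n=P_n\big[\dot\ell(Z,Y)\,\Pi(X-E[X|Z])\big],\qquad Q_n(v)=\langle S_n,v\rangle-\tfrac12\langle v,Iv\rangle .$$

**Lemma 3.2** *Under (H1)–(H5), $\hat v$ is defined w.h.p., $|\hat v|_\Gamma\to0$ in probability, and w.h.p. $|\hat v|_\Gamma^2+h^4\hat r^4\le\Lambda\varepsilon^2\hat r$.*

**Lemma 3.3** *Under (H1)–(H5), uniformly over $\|v\|_*\le\Lambda\varepsilon$,*
$$\hat L\big((\theta_0+v)/r\big)=P_n\ell+Q_n(v)-h^4B(\|\theta_0+v\|^2)+o_P(\varepsilon^2).\tag{2}$$

**Proof of Theorem 3.2.** The first assertion follows from Lemma 3.2.

The variable $\langle S_n,(I+\lambda)^{-1}S_n\rangle$ has mean $d(\lambda)/n$ and variance at most $2d(\lambda)/n^2+Cd(\lambda)^2/n^3$. In particular, uniformly in $v$,
$$Q_n(v)\le O_P(\varepsilon)\|v\|_*-\tfrac12\langle v,Iv\rangle.\tag{3}$$
For $x>0$, Lagrange duality gives
$$G_n(x):=\sup_{\|v\|^2\le x}Q_n(v)=\inf_{\lambda>0}\tfrac12\big\{\langle S_n,(I+\lambda)^{-1}S_n\rangle+\lambda x\big\}.$$
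Put $\lambda=l\varepsilon_*^2$ and divide by $\varepsilon_*^2$. The resulting convex function of $l$ converges pointwise in probability to $(A_\alpha l^{-1/\alpha}+lx)/2$. Hence
$$G_n(x)/\varepsilon_*^2\to G(x):=\tfrac{\alpha+1}2(A_\alpha/\alpha)^{\alpha/(\alpha+1)}x^{1/(\alpha+1)}.$$
By monotonicity, this holds uniformly on bounded subsets of $[0,\infty)$.

The value $G_n(x)$ is approached by vectors with $\|v\|^2=x$ exactly: add a multiple of an eigenvector of $I$ of very high rank. By (3) these vectors satisfy $\|v\|_*=O_P(\varepsilon)$, so (2) applies to them. Also, since $\Gamma$ is injective, bounded vectors with $|v|_\Gamma\to0$ tend weakly to zero. For such vectors $r^2=1+\|v\|^2+o(1)$.

Let $a\le a^*$, so that $\varepsilon^2\asymp h^4$. Lemma 3.2 gives $\hat r\le\Lambda$ and $\|\hat v\|_*\le\Lambda\varepsilon$ w.h.p. Compare $\hat v$ with $0$ in (2), using (3) and $B(r^2)\ge cr^4-C$. This gives
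$$\hat r=O_P(1),\qquad\|\hat v\|_*=O_P(h^2).\tag{4}$$
Comparison with the vectors above shows that $\|\hat v\|^2$ maximizes $(\varepsilon_*^2/h^4)G(x)-B(1+x)$ up to $o_P(1)$. The limit of this function is $-B(1+x)$ in case (i) and $\kappa^{-4}G(x)-B(1+x)$ in case (ii). Both are strictly concave, with maximizers $t_0-1$ and $t_*-1$. Since $\langle\hat\theta,\theta_0\rangle^2=(1+\|\hat v\|^2)^{-1}+o_P(1)$, (i) and (ii) follow.

Let $a>a^*$, so that $h^4=o(\varepsilon_*^2)$. On $\{\hat r\le R\}$, Lemmas 3.2 and 3.3 give
$$\hat L(\hat\theta)\le P_n\ell+\varepsilon_*^2\{G((R+1)^2)+o_P(1)\}.$$
A competitor with $\|v\|=R+2$ does strictly better w.h.p. Hence $\hat r\to\infty$. Then $|\hat\theta|_\Gamma\to0$, so $\hat\theta$ tends weakly to zero in probability. ∎

### 3.3 Efficiency and rates of convergence

The index is identified only up to scale, so its natural functionals are ratios. Given $g_1,g_2\in\mathcal F$ with $\langle\theta_0,g_2\rangle\ne0$, let
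$$\vartheta(\theta)=\frac{\langle\theta,g_1\rangle}{\langle\theta,g_2\rangle},\qquad\nabla\vartheta=\frac{g_1-\vartheta(\theta_0)g_2}{\langle\theta_0,g_2\rangle}.$$

**Theorem 3.3** *Assume (H1)–(H5) and $1/8<a\le a^*$. Then $\|I\hat v-S_n\|=o_P(n^{-1/2})$, so $\sqrt n\,I\hat v$ converges in law in $T$ to $N(0,I)$. If $\nabla\vartheta=Ju$ for some $u\in\mathcal F$, then*
$$\sqrt n\,\{\vartheta(\hat\theta)-\vartheta(\theta_0)\}\longrightarrow N(0,\langle u,Ju\rangle)\quad\text{in law.}$$

Section 4.1 shows that this variance is the efficiency bound.

Next suppose that $B'(1)>0$ and put $\lambda=2B'(1)h^4$. The oracle ridge estimator is
$$v_\lambda=\arg\max_{v\in T}\big\{Q_n(v)-\tfrac\lambda2\|\theta_0+v\|^2\big\}=(I+\lambda)^{-1}(S_n-\lambda\Pi\theta_0).$$
Let $\|v\|_\lambda^2=\langle v,(I+\lambda)v\rangle$ and $\mathcal R_n^2=E\|v_\lambda\|_\lambda^2$.

**Theorem 3.4** *Assume (H1)–(H5), $B'(1)>0$ and $a<\min\{a^*,\alpha/(8\alpha-4)\}$. Then*
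$$\|\hat v-v_\lambda\|_\lambda=o_P(\mathcal R_n)+O_P(\lambda),$$
*and the last term is also $o_P(\mathcal R_n)$ if $a>\alpha/(8\alpha+4)$.*

*If $\theta_0$ is in the range of $\Gamma^\gamma$, with $\max(0,\frac12-\frac1\alpha)<\gamma\le\frac12$, then the choice $4a=\alpha/(2\gamma\alpha+\alpha+1)$ gives*
$$\min_\pm\|\hat\theta\pm\theta_0\|^2=O_P\big(n^{-2\gamma\alpha/(2\gamma\alpha+\alpha+1)}\big).$$

This is the minimax rate for the slope of a functional linear model with the same eigenvalue decay and smoothness (Cardot and Johannes, 2010). Both theorems follow from an expansion of the likelihood equation. Put
$$\eta=\frac1{nh^2}+\frac{h^2}{\sqrt n},\qquad\mathcal N(u)=\|u\|+\frac{|u|_\Gamma+\max_i|\langle u,X_i\rangle|}h .$$

**Lemma 3.4** *Assume (H1)–(H5) and $a\le a^*$. There is $\hat\lambda=2h^4\{B'(\hat r^2)+o_P(1)\}$ such that*
$$(I+\hat\lambda)\hat v=S_n-\hat\lambda\Pi\theta_0+\rho_n,$$
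*where, for some $c>0$ and every $c'>0$, w.h.p. and uniformly in $u\in T$,*
$$|\langle\rho_n,u\rangle|\le O_P(h^4)|u|_\Gamma+n^{-1/2-c}\min(\|u\|,\sqrt d\,\|u\|_*)+n^{c'}\eta\,\mathcal N(u).$$

**Proof of Theorem 3.3.** The condition $a\le a^*$ and (H5) imply $a<1/6$, so $\eta/h\le n^{-1/2-c}$. Also $\mathcal N(u)\le\Lambda\|u\|/h$ w.h.p. Lemma 3.4 and (4) give
$$\|I\hat v-S_n\|=O_P(h^4)+o_P(n^{-1/2})=o_P(n^{-1/2}).$$
The central limit theorem in Hilbert space applies to $S_n$. Since $J\theta_0=0$, we may take $u\in T$. As $\hat v$ tends weakly to zero,
$$\vartheta(\hat\theta)-\vartheta(\theta_0)=\langle\hat v,\nabla\vartheta\rangle(1+o_P(1))=\langle u,I\hat v\rangle(1+o_P(1)).\qquad∎$$

**Proof of Theorem 3.4.** Here $\hat r\to1$, so $\hat\lambda/\lambda\to1$, and $\|\cdot\|_\lambda\asymp\|\cdot\|_*$. By (H1), $\|(I+\varepsilon^2)^{-1/2}\Pi X\|/\sqrt d$ is uniformly sub-Gaussian. Thus, w.h.p.,
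$$\eta\,\mathcal N(u)\le\Lambda\eta\big(h^{-2}+\sqrt d/h\big)\|u\|_\lambda\le n^{-c}\sqrt{d/n}\,\|u\|_\lambda .$$
The last step uses $d\asymp h^{-4/\alpha}$, $a<1/6$ and $a<\alpha/(8\alpha-4)$.

We have $\mathcal R_n^2=d(\lambda)/n+b_n^2$, where $b_n=\lambda\|(I+\lambda)^{-1/2}\Pi\theta_0\|$, and
$$(I+\lambda)(\hat v-v_\lambda)=(\lambda-\hat\lambda)(\Pi\theta_0+\hat v)+\rho_n .$$
Therefore
$$\|\hat v-v_\lambda\|_\lambda\le o_P(1)\big(b_n+\|\hat v\|_\lambda+\sqrt{d/n}\big)+O_P(\lambda),$$
which gives the first claim. The condition $a>\alpha/(8\alpha+4)$ means that $\lambda^2=o(d/n)$.

Under the range condition, interpolation gives
$$|\langle\theta_0,u\rangle|\le C|u|_\Gamma^{2\gamma}\|u\|^{1-2\gamma}\le C\lambda^{\gamma-1/2}\|u\|_\lambda .$$
Hence $b_n\le C\lambda^{\gamma+1/2}$ and $\|\hat v\|^2=O_P(\lambda^{2\gamma}+\lambda^{-1-1/\alpha}/n)$. The stated $a$ is admissible and balances these two terms. ∎

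## 4 Some applications and comments

### 4.1 Asymptotic optimality

Consider the submodel with index $\theta_0+tu$ and unknown $f$. Its efficient score for $t$ is $\dot\ell\,\langle u,X-E[X|Z]\rangle$ (Delecroix et al., 2003), so its information is $\langle u,Ju\rangle$. The derivative of $\vartheta$ along it is also $\langle u,Ju\rangle$. The variance bound for regular estimators is therefore $\langle u,Ju\rangle$ already in this submodel, and Theorem 3.3 attains it in the full model.

For example, let $X$ be Gaussian with eigenpairs $(\lambda_j,e_j)$ and $\langle\theta_0,e_1\rangle\ne0$. Normalize the estimate afterwards by $\langle\theta,e_1\rangle=1$. Every coordinate $\vartheta_j=\langle\theta_0,e_j\rangle/\langle\theta_0,e_1\rangle$, $j\ge2$, is then estimated efficiently, with asymptotic variance
$$\frac{\lambda_j^{-1}+\vartheta_j^2\lambda_1^{-1}}{\langle\theta_0,e_1\rangle^2\,E\dot\ell^2}.$$

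### 4.2 Choice of the bandwidth and of the semi-metric

The usual bandwidth order for a conditional density with one covariate is $n^{-1/6}$. When $\alpha<2$, that is, for curves rougher than Brownian motion, this choice falls in case (iii) of Theorem 3.2. The estimated index is then asymptotically orthogonal to the truth, and a plot of it is misleading.

The semi-metric $|\langle\hat\theta,x-x'\rangle|$ is still consistent up to scale, in mean square over new curves, because the correlation tends to one. To have both norm consistency and efficiency, take $1/8<a<\min(a^*,1/6)$ and $B'(1)\ge0$.

### 4.3 Scope of the results

The norm constraint matters. On an affine set $\{\langle\theta,e_1\rangle=1\}$, one can send $\theta$ to infinity along a direction that separates the observations. The criterion then approaches its upper bound $\log\{\varphi(0)/\beta h\}$ and has no maximizer.

We have not treated the index estimator for bandwidths smaller than those in (H5). Nor have we treated other kernels, trimmed or leave-one-out criteria, or the weaker model in which only $E[Y|X]$ has a single-index form.

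## 5 Appendix

**Proof of Lemma 3.1.** Take an independent second sample with empirical measure $P_n'$, and condition on the $2n$ points. W.h.p. they all satisfy $\|X_i\|+|Y_i|\le\Lambda$.

The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) says that a Euclidean unit ball has a $\tau$-net for a seminorm $|\cdot|_0$ of log-cardinality at most $C(E|N|_0/\tau)^2$, where $N$ is standard normal. Hence $\{\|\theta\|\le R\}$ has a $\tau$-net of size $\exp(\Lambda\tau^{-2})$ for the seminorm $\max_i|\langle\theta,X_i\rangle|$.

Let $\tau_j=2^{-j}t/8$ for $0\le j\le j_1$, where $j_1$ is the first index with $\tau_j\le n^{-1/2}$. Let $\theta_j$ be the net point for $\theta$ at level $\tau_j$. Put $\xi_i=(\langle\theta,X_i\rangle,Y_i)$, and let $\xi_i^j$ be the point of $\tau_j\mathbb Z^2$ nearest to $(\langle\theta_j,X_i\rangle,Y_i)$. Then $|\xi_i^j-\xi_i|\le2\tau_j$.

Define $w^j=(g(\xi_i^j)-g(\xi_i^{j-1}))_{i\le2n}$, omitting the second term when $j=0$. Then
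$$|w_i^j|\le C(\tau_j/t)\,g^\sharp(\xi_i).$$
Given $(\theta_{j-1},\theta_j)$, the pairs $(\xi_i^{j-1},\xi_i^j)$ take at most $\Lambda\tau_j^{-2}$ values. So, whatever $g$ and $\theta$ are, $w^j$ lies in one of $\exp(\Lambda\tau_j^{-2})$ fixed subspaces of dimension at most $\Lambda\tau_j^{-2}$.

Let $\sigma=(\sigma_1,\dots,\sigma_n,-\sigma_1,\dots,-\sigma_n)$, with independent random signs $\sigma_i$. Apply Hoeffding's inequality on $1/2$-nets of the unit spheres of these subspaces. W.h.p., for every $j$, all the corresponding projections of $\sigma$ have norm at most $\Lambda/\tau_j$. Thus
$$|\langle\sigma,w^j\rangle|\le(\Lambda/t)\Big\{\sum_ig^\sharp(\xi_i)^2\Big\}^{1/2}.$$
The remainder $(g(\xi_i)-g(\xi_i^{j_1}))_i$ obeys the same bound by Cauchy–Schwarz. Summing over $j$ and using exchangeability proves the inequality with $P_n'$ in place of $P$.

Finally, for any $(\theta,g)$ chosen from the first sample, the inequalities $|(P_n'-P)g|\le2(Pg^2/n)^{1/2}$ and $P_n'(g^\sharp)^2\le4P(g^\sharp)^2$ hold together with conditional probability at least $1/2$. So, after enlarging $\Lambda$, the failure probability of the lemma is at most twice that of the symmetrized inequality. ∎

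**Proof of Theorem 3.1.** We treat the numerator of $\hat f$. The denominator is the same argument in one dimension. Rescale the coordinates so that $k$ is the standard normal density. This changes $\psi_\theta$ by a constant and multiplies $\zeta$ by $\beta h^2$. Lemma 3.1, applied to $(X,Y/\beta)$ with $t=h$, now holds at unit scale with factor $\Lambda/(h\sqrt n)$.

Let $\Phi(\mu)=\int\log(k*\mu+\zeta)\,d\mu$, and let $B_i$ be the disc of radius 2 around $i\in\mathbb Z^2$. Removing $\zeta$ changes $\Phi(P_{n,\theta})$ by at most $Cn\zeta$, because of the diagonal terms. It changes $\Phi(P_\theta)$ by at most $C\sqrt\zeta\sum_iP_\theta(B_i)^{1/2}\le C\sqrt\zeta/h$. Both changes are negligible.

Put $\nu=P_{n,\theta}-P_\theta$ and $M_i=(P_{n,\theta}+P_\theta)(B_i)$. Let $(\chi_i)$ be a smooth partition of unity made of translates of one function, with $\chi_i$ supported within distance 1 of $i$. Define
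$$D_i=\sup\{|\nu(\chi_ig)|:\ |g|+|\nabla g|\le1\text{ on }B_i\},\qquad x_i=D_i/\sqrt{M_i},$$
ignoring cells with $M_i=0$. Apply Lemma 3.1 to finite sums $g=\sum_i(D_i/M_i)\chi_ig_i$ with nearly optimal $g_i$. Since $g^\sharp\le C\sum_i(D_i/M_i)1_{B_i}$, we get
$$\sum_ix_i^2\le\Lambda/(nh^2).\tag{5}$$

For $0<t<1$, let $\mu_t=P_\theta+t\nu$, $m_t=k*\mu_t+\zeta$ and $g_t=(k*\nu)/m_t$. The derivative of $\Phi(\mu_t)$ at zero is the integral against $\nu$ of the unbarred part of $\psi_\theta$. Also
$$\frac{d^2}{dt^2}\Phi(\mu_t)=2\int g_t\,d\nu-\int g_t^2\,d\mu_t .$$
On $B_i$ we have
$$|k*\nu|+|\nabla k*\nu|\le C\sum_je^{-0.4|i-j|^2}D_j,\qquad m_t\ge ce^{-0.6|i-j|^2}\mu_t(B_j)\quad\text{for all }j.$$
The geometric mean of the lower bounds for $i$ and $j$ gives $m_t\ge ce^{-0.3|i-j|^2}\{\mu_t(B_i)\mu_t(B_j)\}^{1/2}$. Moreover $|\nabla\log m_t|\le\Lambda$, because $|\nabla k|\le\Lambda(k+\zeta)$. With $\tau=\min(t,1-t)$ we have $\mu_t(B_j)\ge\tau M_j$. Hence, on $B_i$,
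$$|g_t|+|\nabla g_t|\le\frac{\Lambda y_i}{\sqrt{\tau\mu_t(B_i)}},\qquad y_i=\sum_je^{-0.1|i-j|^2}x_j .$$
The second derivative is therefore at most $\Lambda\tau^{-1}\sum_i(x_iy_i+y_i^2)$ in absolute value. By Young's inequality and (5), this is at most $\Lambda/(\tau nh^2)$. It is also at most $C\zeta^{-2}$. Integrating the smaller of these bounds over $t$ proves the first claim.

The same cell bounds show that $k*(P_\theta/m_0)$ and its gradient are bounded. Hence, in the original coordinates and at scale $h$,
$$\psi_\theta^\sharp\le\Lambda.\tag{6}$$
Lemma 3.1 now gives the second claim. ∎

From now on (H1)–(H5) are in force. For $v\in T$, write $W=\langle v,X\rangle=\langle v,V\rangle$, $\delta=|v|_\Gamma$ and $\mu_v(z)=E[W\mid Z=z]$. Let $N,N'$ be independent standard normal variables, independent of $(X,Y)$. For $\delta,|s|,|b|\le1$, let $p_{v,s,b}$ be the density of $(Z+W+sN,\,Y+bN')$. Define
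$$\Psi=\log\frac{p_{v,s,b}}{\bar p_{v,s,b}}+E\frac{p_{v,0,0}}{p_{v,s,b}}(z+sN,y+bN')-E\frac{\bar p_{v,0,0}}{\bar p_{v,s,b}}(z+sN),$$
$$\mathcal L(v,s,b)=E\log\frac{p_{v,s,b}}{\bar p_{v,s,b}}(Z+W,Y).$$
We write $\partial_u$ for differentiation in $v$ along $u\in T$. Call a function of $\xi=(z,y)$ and $(v,s,b)$ *tame* if it and each of its mixed derivatives are uniformly bounded by a polynomial in $|\xi|$. Here derivatives are taken in $\xi,s,b$ and along directions with $|u|_\Gamma\le1$.

**Lemma 5.1** *Put $\varsigma=s^2+b^2$.*

*(a) $\Psi$ and $\mu_v$ are tame, and $\mathcal L$ has bounded derivatives of every order. The function $\Psi-\ell+\dot\ell\mu_v$ and its gradient in $\xi$ are bounded by $C(\delta^2+\varsigma)(1+|\xi|)^C$.*

*(b) We have $\mathcal L=L(\theta_0)-\frac12\langle v,Iv\rangle-\frac12E(s^2\Delta_K+b^2\Delta_H)^2+\varrho$, where*
$$|\varrho|\le C\{\delta^3+\varsigma^2(\delta+\varsigma)\},\qquad|s\partial_s\varrho|\le C\varsigma^2(\delta+\varsigma),\qquad|\partial_u\varrho|\le C(\delta^2+\varsigma^2)|u|_\Gamma .$$

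**Proof.** We have $p_{v,s,b}(\xi)=E\pi$, where $\pi=q(z'\mid V)f(y-bN'\mid z')$ and $z'=z-W-sN$. Here $\pi\le C$, and Jensen's inequality gives
$$p_{v,s,b}(\xi)\ge\exp\{-C(1+|\xi|)^C\}.\tag{7}$$
Each derivative of $\pi$ is bounded by $C\pi(1+|\xi|+\Xi)^C$, with $\Xi$ uniformly sub-Gaussian. Split its expectation at $\Xi=(1+|\xi|)^{C'}$ with $C'$ large. By (7), it is at most a polynomial times $p_{v,s,b}$. Thus $\log p_{v,s,b}$ is tame. The same argument applies to $\log\bar p_{v,s,b}$ and to $\mu_v(z)=E[Wq(z\mid V)]/q(z)$.

These densities therefore vary by a bounded factor on a ball of radius $(1+|\xi|)^{-C}$ around $\xi$. It follows that $p_{v,0,0}/p_{v,s,b}$ and its barred version are polynomially bounded, hence tame. It also follows that $p_{v,s,b}\le Ce^{-|\xi|^c}$, which justifies differentiation under the integrals below. So $\Psi$ is tame and $\mathcal L$ has bounded derivatives. Both are even in $s$ and in $b$.

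At $(v,s,b)=0$ we have $\Psi=\ell$, $\partial_up=-\partial_z(qf\mu_u)$ and $\partial_u\bar p=-(q\mu_u)'$. Hence $\partial_u\Psi=-\dot\ell\mu_u$ there, and Taylor's formula gives (a).

The difference $L(\theta_0)-\mathcal L(v,0,0)$ is a conditional Kullback–Leibler divergence. Its score at $v=0$ is $\dot\ell\,(\langle u,X\rangle-\mu_u(Z))$, so it has zero gradient and Hessian $I$ there.

For fixed $v$, let $\Delta$ be the log-ratio of $p_{v,s,b}/\bar p_{v,s,b}$ to its value at $s=b=0$. Then $\Delta=s^2\Delta_K^v+b^2\Delta_H^v+O(\varsigma^2)$ with tame coefficients. By the heat equation, these coefficients equal $\Delta_K$ and $\Delta_H$ at $v=0$. Expanding the identity $Ee^{\Delta(Z+W,Y)}=1$ to order four gives
$$\mathcal L(v,0,0)-\mathcal L(v,s,b)=-E\Delta=\tfrac12E(s^2\Delta_K^v+b^2\Delta_H^v)^2+O(\varsigma^3).$$
The terms of order below four in $(s,b)$ vanish for every $v$, so their $v$-derivatives vanish too. Taylor's formula now gives (b). ∎

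We next relate $\Psi$ to $\psi_\theta$. Let $\theta=\pm(h/s)(\theta_0+v)$, with $ch\le s\le1$ and $b=\beta h$. Then
$$L_h(\theta)=\mathcal L(v,s,b),\qquad\psi_\theta(\langle\theta,X\rangle,Y)=\Psi^\zeta(Z+W,Y),$$
where $\Psi^\zeta$ is obtained from $\Psi$ by adding $\zeta h/s$ to $p_{v,s,b}$ and $\bar p_{v,s,b}$.

Choose a centered disc $\Omega$ of radius $(\log n)^{p'}$, $p'\ge1$, such that $P\{(Z+W,Y)\notin\Omega\}\le n^{-10}$ whenever $\delta\le1$. Then choose the exponent $p$ in $\zeta$ so large that, by (7), the densities exceed $\sqrt\zeta$ on $4\Omega$. The difference $\Psi^\zeta-\Psi$ and its gradient are then $O(n^{-10})$ on $3\Omega$. So $\Psi^\zeta$ may be replaced by $\Psi$ under $P_n-P$ whenever all the points $(Z_i+W_i,Y_i)$ lie in $3\Omega$.

Finally, define
$$\mathcal M_n(v)=(P_n-P)\big[(\ell-\dot\ell\mu_v)(Z+W,Y)\big].$$

**Lemma 5.2** *W.h.p., for all $\|v\|_*\le\Lambda\varepsilon$ and $u\in T$,*
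$$|\partial_u\mathcal M_n(v)-\langle S_n,u\rangle|\le n^{-1/2-c}\min(\|u\|,\sqrt d\,\|u\|_*).$$

**Proof.** Expand $\mathcal M_n$ at $v=0$ to a fixed order $m$. The linear term is $\langle S_n,v\rangle$. The term of degree $j$ is $P_n-P$ applied to a finite sum of products. Each product consists of a polynomially bounded function of $(Z,Y)$ and $j$ linear forms, each of which is $v\mapsto\langle v,X\rangle$ or $v\mapsto\mu_v^{(i)}(Z)$.

By (H1) and Lemma 5.1, the dual norms of these forms are $O(1)$ for $\|\cdot\|$ and $O(\sqrt d)$ for $\|\cdot\|_*$, in every $L^l(P)$ with $l<\infty$. Measure the argument $u$ in either norm, and the other arguments in $\|\cdot\|_*$. Computing the second moment of the Hilbert–Schmidt norm of the centered tensor shows that the term of degree $j$ contributes at most
$$O_P(n^{-1/2})\,\omega^{j-1}\min(\|u\|,\sqrt d\,\|u\|_*),\qquad\omega=\Lambda\varepsilon\sqrt d,$$
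to $\partial_u\mathcal M_n(v)$. The Taylor remainder is $O_P(\omega^m)$ times the same minimum. By (1), $\omega\le n^{-c}$, so it suffices to take $m$ large. ∎

**Proof of Lemma 3.2.** *Step 1: $\delta$ and $s=hr$ tend to zero at $\hat\theta$.* Theorem 3.1 and Lemma 5.1 give $L_h(\hat\theta)\ge L(\theta_0)-o_P(1)$. It is enough to consider deterministic sequences of unit vectors with $L_h(\theta)\to L(\theta_0)$.

Since $L_h\le L\le L(\theta_0)$, (H4) shows that a multiple of $Z_\theta=\langle\theta,X\rangle$ tends to $Z$ in $L^2$. Write this multiple as $c_\theta Z+\langle v',V\rangle$ with $v'\in T$. As $E\,\mathrm{Var}(Z\mid V)>0$, we get $c_\theta\to1$ and $|v'|_\Gamma\to0$. So $v$ is defined and $\delta\to0$.

Choose a bounded Lipschitz $\chi$ such that $g(Z)=E[\chi(Y)\mid Z]$ is not constant. Put
$$g_\theta(z)=\frac{E[\varphi((z-Z_\theta)/h)\,g(Z)]}{E\varphi((z-Z_\theta)/h)}.$$
The difference $L(\theta_0)-L_h(\theta)$ is the mean divergence between $f(\cdot\mid Z)$ and the smoothed conditional density. The latter integrates $\chi$ to $g_\theta(Z_\theta)+O(h)$. Pinsker's inequality gives $E|g(Z)-g_\theta(Z_\theta)|\to0$. With primes denoting an independent copy, symmetry gives
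$$E\Big[\varphi\Big(\frac{Z+W-Z'-W'}s\Big)(g(Z)-g(Z'))^2\Big]\le C\,E|g(Z)-g_\theta(Z_\theta)|\to0 .$$
Since $\delta\to0$, the left side would stay bounded away from zero along any subsequence with $s\ge s_0>0$. Hence $s\to0$.

*Step 2: the rate.* Let $F$ be a fixed $\Lambda$-Lipschitz function, which may depend on $n$. By symmetrization and the contraction principle, the expected supremum of $|(P_n-P)[F(Z+W,Y)-F(Z,Y)]|$ over $\|v\|_*\le x$ is at most $\Lambda x\sqrt{d/n}\le\Lambda\varepsilon x$. Apply Markov's inequality at dyadic values $x\in[\varepsilon,n]$. W.h.p., for all $v$ with $\delta,s\le1$,
$$|(P_n-P)[F(Z+W,Y)-F(Z,Y)]|\le\Lambda\varepsilon(\|v\|_*+\varepsilon).\tag{8}$$
Taking $F=\min\{1,\mathrm{dist}(\cdot,\Omega)\}$ shows that the fraction of points $(Z_i+W_i,Y_i)$ outside $\frac32\Omega$ is at most $\Lambda\varepsilon(\|v\|_*+\varepsilon)$.

Let $\tilde\ell$ be $\ell$ times a smooth cutoff that equals 1 on $2\Omega$ and 0 outside $3\Omega$. View $\Psi^\zeta-\tilde\ell$ as a function of $(\langle\theta,X\rangle,Y)$. By Lemma 5.1 and (6), its $\sharp$-envelope at scale $h$ is at most $\Lambda(\delta+s^2)$ when $(Z+W,Y)\in\frac32\Omega$, and at most $\Lambda$ elsewhere. Lemma 3.1 and (1) give
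$$|(P_n-P)(\Psi^\zeta-\tilde\ell)(Z+W,Y)|\le\varepsilon(s^2+\|v\|_*+\varepsilon).$$
Combine this with (8) for $F=\tilde\ell$ and with Theorem 3.1:
$$|\hat L(\theta)-L_h(\theta)-(P_n-P)\tilde\ell(Z,Y)|\le\Lambda\varepsilon(s^2+\delta+\varepsilon r).$$
For small $\delta$ and $s$, Lemma 5.1(b) gives $L_h(\theta_0)-L_h(\theta)\ge c(\delta^2+s^4)-Ch^4$. The inequality $\hat L(\hat\theta)\ge\hat L(\theta_0)$ therefore implies $\delta^2+s^4\le\Lambda\varepsilon(s^2+\delta+\varepsilon r)$ at $\hat\theta$. Since $r\ge c$, the lemma follows. ∎

**Proof of Lemma 3.3.** In this region $r\le\Lambda$ and $\delta+s^2\le\Lambda\varepsilon$, where $s=hr$. W.h.p. we also have $\max_i|W_i|\le\Lambda\varepsilon\sqrt d\to0$. So $\Psi^\zeta$ may be replaced by $\Psi$. Lemma 5.1(a), Lemma 3.1 at scale $h$ and (1) give
$$(P_{n,\theta}-P_\theta)\psi_\theta=\mathcal M_n(v)+O\big(\Lambda\varepsilon/(h\sqrt n)\big)=\mathcal M_n(v)+o(\varepsilon^2).$$
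Integrating Lemma 5.2 along the segment $[0,v]$ gives $\mathcal M_n(v)=(P_n-P)\ell+\langle S_n,v\rangle+o(\varepsilon^2)$. Lemma 5.1(b) gives
$$L_h(\theta)=P\ell-\tfrac12\langle v,Iv\rangle-h^4B(r^2)+O(\Lambda\varepsilon^3).$$
Insert these expansions in Theorem 3.1, whose remainder is $o(\varepsilon^2)$ by (1). ∎

**Proof of Lemma 3.4.** By (4), we may work on $\{\hat r\le R\}$ for a fixed $R$. Treat $v$ and $s$ as separate variables, put $\hat s=h\hat r$, and write
$$\hat{\mathcal L}(v,s):=\hat L\big((h/s)(\theta_0+v)\big)=\mathcal L(v,s,\beta h)+\mathcal M_n(v)+\mathcal E(v,s).$$
Consider the region $\|v\|\le R+2$, $\delta\le2h$, $s\asymp h$. W.h.p. all the points $(Z_i+W_i,Y_i)$ then lie in $3\Omega$. Apply Theorem 3.1, Lemma 5.1(a), and Lemma 3.1 at scale 1 with the vector $\theta_0+v$. They give $|\mathcal E|\le\Lambda\eta$ throughout the region.

Let $\mathcal N(u)\le1$, and let $F(t)$ be either $\mathcal E(\hat v+tu,\hat s)$ or $\mathcal E(\hat v,\hat s(1+t/2))$, for $|t|\le1$. For each fixed $j$ we have $|F^{(j)}|\le\Lambda$. For $\mathcal L$ and $\mathcal M_n$, this follows from tameness. For $\hat{\mathcal L}$, use $|x|^l\varphi(x)\le\Lambda(\varphi(x)+n^{-2})$ and the fact that every kernel sum contains its diagonal term.

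The elementary interpolation inequality
$$|F'(0)|\le C_j\big(\|F\|_\infty/\tau+\tau^{j-1}\|F^{(j)}\|_\infty\big),\qquad0<\tau\le1,$$
with $\tau=n^{-c'/2}$ and $j$ large, gives at $(\hat v,\hat s)$
$$|\partial_u\mathcal E|\le n^{c'}\eta\,\mathcal N(u),\qquad|s\partial_s\mathcal E|\le n^{c'}\eta .$$
Since $a<1/6$, the last bound is $o(h^4)$ for small $c'$.

The vector $\hat v$ maximizes $\hat{\mathcal L}(v,h\|\theta_0+v\|)$ over $T$. Therefore
$$\partial_u\hat{\mathcal L}(\hat v,\hat s)=\hat\lambda\langle\theta_0+\hat v,u\rangle,\qquad\hat\lambda=-\hat s\,\partial_s\hat{\mathcal L}(\hat v,\hat s)/\hat r^2 .$$
Lemma 5.1(b) gives $\hat\lambda=2h^4\{B'(\hat r^2)+o_P(1)\}$. Together with (4), it also gives $\partial_u\mathcal L=-\langle u,I\hat v\rangle+O_P(h^4)|u|_\Gamma$. Adding Lemma 5.2 and the bound on $\partial_u\mathcal E$ completes the proof. ∎
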